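# The Critical Posterior Variance Rate for Gaussian Process Regression with Function-Dependent Inputs, with Application to Safe Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety guarantees in learning-based control often treat the unknown dynamics as a sample of a Gaussian process. Under this assumption, Lederer, Umlauft and Hirche conclude that the regression error vanishes uniformly once the posterior standard deviation decays like $(\log N)^{-a}$ with $a>1/2$, in any dimension $d$. Their argument needs training inputs that carry no information of their own about the unknown function, whereas states recorded from the unknown system generally do. We determine how far the criterion extends to such inputs. For the squared exponential kernel and $d\ge2$, the critical exponent is exactly $(d-1)/2$: above it the error converges to zero, and below it the error can diverge almost surely. For Matérn kernels with smoothness above two, no logarithmic rate suffices. As an application, we construct training data for which the certified tracking error of a feedback linearizing controller tends to zero while the true tracking error does not.

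## 1 Introduction

Gaussian process (GP) regression supplies a controller with a model and with a variance that is meant to measure the error of this model. Lederer et al. (2019, 2021) turn the variance into a uniform error bound by assuming that the unknown function is drawn from the prior. A main benefit is asymptotic. For the squared exponential kernel, the bound of Chowdhury and Gopalan (2017) vanishes only if the standard deviation decays at roughly the rate $(\log N)^{-(d+1)/2}$. Lederer et al. (2021, Section 4.4) require merely $(\log N)^{-a}$ for some $a>1/2$, and they deduce that the tracking error of a learned controller vanishes.

This criterion is stated for an arbitrary data stream. Its proof uses that the regression formulas describe the conditional law of the unknown function. This is true for *ignorable* inputs, that is, inputs chosen from earlier training data and independent randomness. In control, however, the inputs are exactly measured states of the system that is being learned, so their locations depend on the unknown function. We ask which decay of the variance guarantees learning when this dependence is allowed.

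### 1.1 Contribution

Our main result is that the critical exponent for the squared exponential kernel is $(d-1)/2$. Hence the condition $a>1/2$ still guarantees convergence in dimension two, and it fails in every dimension $d\ge3$.

We obtain this from upper and lower bounds on the uniform error that agree up to a power of $\log\log N$. The upper bound cannot be derived from any estimate of the usual form $\sqrt{\beta_N}\,\sigma_N(x)$ with deterministic $\beta_N$, since such estimates give at best the exponent $d/2$. The lower bound rests on a new inequality for the zeros of a GP. The same inequality shows that no logarithmic rate suffices for Matérn kernels, and that the usual error bound already fails for states recorded at turning points under a fixed feedback. Finally, we transfer the threshold to tracking control.

### 1.2 Structure of this article

Section 2 fixes the setting and reviews earlier work. Section 3 contains the error bounds and the critical exponent, Section 4 treats control, and Section 5 concludes. All proofs are in the appendices.

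### 1.3 Notation

Throughout, $d\ge2$, $\mathbb X=[-R,R]^d$ with $R>0$, and $L=\log N$. The Euclidean norm is $|\cdot|$. The reproducing kernel Hilbert space (RKHS) of the kernel on $\mathbb R^d$ is $\mathcal H$, with norm $\|\cdot\|$. The closed polydisc of radius $\rho$ about $0\in\mathbb C^d$ is $\mathbb P_\rho$. Positive constants $c,C$ may change from line to line and depend only on $d$, $R$, the kernel and the noise variance. The sample size $N$ is always larger than such a constant.

## 2 Related Work and Background

### 2.1 Gaussian Process Regression

The kernel $k$ is either the squared exponential (SE) kernel $\exp(-|x-x'|^2/2)$ or a Matérn kernel with smoothness $\nu>2$ and unit variance. Other length scales and signal variances are covered by rescaling.

**Assumption 2.1.** The function $f$ has the law $\mathcal{GP}(0,k)$.

**Assumption 2.2.** The outputs are $y^{(i)}=f(x^{(i)})+\xi_i$ with inputs $x^{(i)}\in\mathbb X$. The $\xi_i$ are i.i.d. $\mathcal N(0,\sigma_\xi^2)$ with $\sigma_\xi>0$, and they are independent of $(f,x^{(1)},x^{(2)},\dots)$.

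Both assumptions are in force throughout. They allow any dependence between the inputs and $f$. With the kernel matrix $K_N$ and kernel vector $k_N(x)$ of the first $N$ inputs, let
$$
w(x)=(K_N+\sigma_\xi^2I)^{-1}k_N(x),\qquad \mu_N(x)=\sum_{i\le N}w_i(x)y^{(i)},\qquad \sigma_N^2(x)=1-k_N(x)^Tw(x).
$$
We keep the names posterior mean and variance for $\mu_N$ and $\sigma_N^2$, and we study
$$
\bar\sigma_N=\max_{\mathbb X}\sigma_N,\qquad \Delta_N=\max_{\mathbb X}|f-\mu_N|,\qquad B_N=\max_{\mathbb X}\frac{(f-\mu_N)^2}{\sigma_N^2}.
$$

### 2.2 Error Bounds of Gaussian Process Regression

Extending a discretization argument of Srinivas et al. (2012), Lederer et al. (2019, 2021) prove for ignorable inputs that, with high probability,
$$
|f(x)-\mu_N(x)|\le\sqrt{\beta}\,\sigma_N(x)+\gamma\qquad\text{for all }x\in\mathbb X. \tag{1}
$$
With their grid constant $N^{-2}$, one has $\beta=O(L)$ and $\gamma=O(\sqrt{L/N})$, so that (1) gives $B_N=O(L)$. Lederer et al. (2023) build an episodic control scheme on this bound. Zheng (2026) finds the worst-case order of $B_N$ for ignorable inputs at fixed confidence: it is $\log L$ for the SE kernel and $L$ for Matérn kernels.

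For a function in $\mathcal H$, dependence of the inputs on the function is harmless (Vakili et al., 2021). There the difficulty is dependence on the *noise*, for which Lattimore (2023) and Hu and Simchi-Levi (2026) prove lower bounds with specially constructed features. Like ours, their examples correlate small displacements of the inputs with a high-dimensional Gaussian vector. They concern the ratio of error to standard deviation, and they do not give a threshold for convergence.

### 2.3 Function-Dependent Training Inputs

Locations that depend on the observed field are known in geostatistics as preferential sampling, and they are known to bias kriging (Diggle et al., 2010). Bias caused by feedback is also classical in system identification (Forssell and Ljung, 1999). For the SE kernel, the variance can vanish far from the data (Vazquez and Bect, 2010), which makes misspecified models overconfident (Karvonen and Oates, 2026). In our setting, the prior and the noise model are both correct. We are not aware of earlier work that determines when a small variance implies a small error in this setting.

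## 3 Uniform Error for Function-Dependent Inputs

### 3.1 Upper Bound

Truncating the series expansion of an SE sample gives, with high probability and for all inputs,
$$
B_N\le C(L/\log L)^d. \tag{2}
$$
This elementary estimate proves convergence for $a>d/2$. We gain one dimension from the following observation. If the error is large somewhere, then it is a nontrivial analytic function that nearly vanishes on the data. The data therefore behave as if they lay on a hypersurface.

**Theorem 1.** *For the SE kernel, with probability at least $1-N^{-2}$,*
$$
\Delta_N\le C\,\bar\sigma_N\sqrt{L^{d-1}\,\log L\,\log(L/\bar\sigma_N)}.
$$

### 3.2 Lower Bound

Let $\varsigma_n=R^n/\sqrt{n!}$. For $n$ in the range below, these levels run from a constant down to a negative power of $N$.

**Theorem 2.** *For the SE kernel there is a constant $n_0$ with the following property. For every integer $n_0\le n\le cL/\log L$ there are $N$ inputs, measurable functions of $f$, such that with probability at least $1-\exp(-cL/\log L)$,*
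$$
\bar\sigma_N\le C\varsigma_n\qquad\text{and}\qquad \Delta_N\ge c\,\varsigma_n\sqrt{n\,(L/\log L)^{d-1}}.
$$

Since $\log(L/\varsigma_n)\le Cn\log L$, Theorem 1 is sharp at each of these levels up to a factor $C(\log L)^{(d+1)/2}$.

The construction samples $D\asymp n(L/\log L)^{d-1}$ points at which $f$ agrees with a function $p\in\mathcal H$ whose norm is a small multiple of $\sqrt D$. We show that regression then follows $p$ rather than $f$. The key is that no function of small norm can vanish at these points and have slopes comparable to those of $f-p$. Adding such a function to $f$ would preserve the points and expand Gaussian volume by a factor $2^D$, so it can exist only on an event of tiny probability.

**Remark 3.** The largest $n$ in Theorem 2 shows that (2) cannot be improved. Thus no bound $\sqrt{\beta_N}\,\sigma_N$ with deterministic $\beta_N$ proves convergence for any $a<d/2$.

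### 3.3 Analysis of Asymptotic Behavior

The two bounds determine the critical exponent.

**Theorem 4.** *Consider the SE kernel.*

1. *If $a>(d-1)/2$, then almost surely on the event $\bar\sigma_N=O(L^{-a})$,*
$$\Delta_N=O\big(L^{(d-1)/2-a}\log L\big)\to0.$$
2. *If $0<a<(d-1)/2$, there is an input sequence, dense in $\mathbb X$, such that $\bar\sigma_N=O(L^{-a})$ and $\limsup_N\Delta_N=\infty$ almost surely.*

Lederer et al. (2021) also give a criterion that counts the inputs in shrinking balls. For Matérn kernels, this criterion fails as well, even when the counts grow polynomially.

**Theorem 5.** *For a Matérn kernel with $\nu>2$, there are $c>0$ and an input sequence with the following properties. For large $N$, every ball of radius $N^{-c}$ centered in $\mathbb X$ contains at least $N^c$ of the first $N$ inputs, so that $\bar\sigma_N=O(N^{-c/2})$. Nevertheless, $\limsup_N\Delta_N=\infty$ almost surely.*

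## 4 Safety Guarantees for Control

We consider the system studied by Lederer et al. (2021),
$$
\dot x_1=x_2,\quad\dots,\quad \dot x_{d-1}=x_d,\quad \dot x_d=f(x)+u .
$$

### 4.1 Training Data from Turning Points

The inputs of Section 3 are designed to defeat the regression. The bound (1) also fails for a simple way of recording data. Apply a fixed feedback $u=-p(x)$ with $p\in\mathcal H$, for instance $u=0$, and store the state whenever $\dot x_d=0$. All inputs then lie in $\mathbb Y=\{x\in\mathbb X:f(x)=p(x)\}$.

We say that the inputs *fill a piece of* $\mathbb Y$ if there are $c_*>0$ and a point $x_*\in\mathbb Y$, interior to $\mathbb X$ and with $\nabla(f-p)(x_*)\ne0$, such that the following holds. For large $N$, every ball of radius $N^{-c_*}$ centered in a fixed neighborhood of $x_*$ in $\mathbb Y$ contains at least $N^{c_*}$ of the first $N$ inputs.

**Theorem 6.** *Fix $p\in\mathcal H$. Almost surely on the event that the inputs lie in $\mathbb Y$ and fill a piece of it:*

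1. *$B_N=L^{d-1+o(1)}$ for the SE kernel with $d\ge3$;*
2. *$\liminf_N(\log B_N)/L>0$ for Matérn kernels with $\nu>2$ and $d\ge2$.*

In both cases, (1) with the parameters of Section 2.2 is violated for all large $N$.

### 4.2 Tracking Error

Let $x_{\rm ref}=(R/2,0,\dots,0)$ and $u=-\mu_N(x)-K(x-x_{\rm ref})$, where the fixed gain $K$ stabilizes the nominal linear system. If $\bar\sigma_N=O(L^{-a})$, the ultimate bound computed from (1) as in Lederer et al. (2021, Section 5.2) has radius $O(L^{1/2-a})$. This radius tends to zero for $a>1/2$.

**Corollary 7.** *Consider the SE kernel.*

1. *If $a>(d-1)/2$ and $\bar\sigma_N=O(L^{-a})$, then almost surely all solutions starting in a fixed neighborhood of $x_{\rm ref}$ satisfy*
$$\limsup_{t\to\infty}|x(t)-x_{\rm ref}|=O\big(L^{(d-1)/2-a}\log L\big).$$
2. *If $1/2<a<(d-1)/2$, there is an input sequence with $\bar\sigma_N=O(L^{-a})$ for which the following holds almost surely. For infinitely many $N$, every solution satisfies $|x(t)-x_{\rm ref}|\ge c$ at some time in every interval of length one.*

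## 5 Conclusion

When training inputs may depend on the unknown function, the critical decay of the SE posterior standard deviation is $(\log N)^{-(d-1)/2}$. In dimension three and above, the dimension-free criterion and the safety guarantee based on it therefore need a hypothesis on how the inputs were collected.

We have not settled the endpoint $a=(d-1)/2$ or the critical polynomial rate for Matérn kernels. Our upper bound does not cover inputs that also adapt to the measurement noise. The divergent sequences are worst cases, and we do not claim divergence for ordinary roll-outs sampled at a fixed rate.

## Appendix A. Auxiliary Results

Let $\bar\mu_N(x)=\sum_iw_i(x)f(x^{(i)})$. For $g\in\mathcal H$, put
$$
\|g\|_N^2=\|g\|^2+\sigma_\xi^{-2}\sum_{i\le N}g(x^{(i)})^2,\qquad
\mathcal J(g)=\|g\|^2+\sigma_\xi^{-2}\sum_{i\le N}(f-g)(x^{(i)})^2 .
$$
We use the standard identities (see Kanagawa et al., 2018; Vakili et al., 2021)
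$$
\sigma_N^2(x)=\max_{\|g\|_N\le1}g(x)^2=\Big\|k(\cdot,x)-\sum_iw_i(x)k(\cdot,x^{(i)})\Big\|^2+\sigma_\xi^2|w(x)|^2. \tag{3}
$$
Since $\bar\mu_N$ minimizes $\mathcal J$, we have $\mathcal J(p)=\mathcal J(\bar\mu_N)+\|p-\bar\mu_N\|_N^2$. Therefore
$$
|p(x)-\bar\mu_N(x)|\le\sqrt{\mathcal J(p)}\,\sigma_N(x)\qquad(p\in\mathcal H). \tag{4}
$$
Testing (3) with a multiple of $k(\cdot,x)$ gives $\sigma_N\ge cN^{-1/2}$. For both kernels, the derivatives of $g\in\mathcal H$ up to order two are bounded by $C\|g\|$. Hence, if $j$ inputs lie within distance $\rho$ of $x$, (3) gives a version of the variance bound of Lederer et al. (2021):
$$
\sigma_N(x)\le C\rho+\sigma_\xi j^{-1/2}. \tag{5}
$$

For the SE kernel, the functions $\psi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$, and $f=\sum_\alpha\theta_\alpha\psi_\alpha$ with i.i.d. standard normal $\theta_\alpha$. We write $G$ for the entire extension of $e^{|x|^2/2}g(x)$, and likewise $F$ for $f$. By the Cauchy–Schwarz inequality, $|G(z)|\le e^{|z|^2/2}\|g\|$.

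**Lemma 8.** *Given $f$ and the inputs, $\mu_N(x)-\bar\mu_N(x)$ is centered Gaussian with variance at most $\sigma_N^2(x)$. With probability at least $1-N^{-3}$, we have $|\mu_N-\bar\mu_N|\le C\sqrt L\,\sigma_N$ on $\mathbb X$.*

*Proof.* The difference equals $w(x)^T\xi$, so (3) gives the first claim. With the stated probability, $|\xi|\le N$ and $|w^T\xi|\le C\sqrt L\,|w|$ on a grid of spacing $N^{-3}$. Passing to the nearest grid point changes $w$ by at most $CN^{-5/2}$. Now use (3) and $\sigma_N\ge cN^{-1/2}$. ∎

**Lemma 9.** *Let $m\ge2$ and $\mathbb S\subset[-1,1]^d$. Suppose that each of the last $d-1$ coordinates takes at most $2m$ values on $\mathbb S$, and that each line parallel to the first axis contains at most $m$ points of $\mathbb S$. Suppose also that these values, and the points on each line, are $m^{-d-2}$-separated. Then all data on $\mathbb S$ bounded by one have an interpolant of norm at most $\Lambda_m$, where $\Lambda_m=m^{Cm}$ for the SE kernel and $\Lambda_m=m^C$ for Matérn kernels.*

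*Proof.* There are at most $(2m)^d$ points, so it suffices to interpolate the indicator of one point. For the SE kernel, take for $G$ a bounded multiple of a product of at most $2dm$ linear Lagrange factors. Each factor has absolute coefficient sum at most $2m^{d+2}$, and each resulting monomial has norm at most $\sqrt{(2dm)!}$. For a Matérn kernel, $\mathcal H$ is a Sobolev space, and a smooth bump of radius $m^{-d-2}$ has norm polynomial in $m$. ∎

## Appendix B. Proof of the Upper Bound

In this appendix, $k$ is the SE kernel.

### B.1 Dimension of Data near an Analytic Hypersurface

**Lemma 10.** *Let $\log L\le b\le L$ and $x_0\in\mathbb X$. Let $Y$ be entire and real on $\mathbb R^d$, with $Y(x_0)=1$, $|Y|\le e^b$ on $x_0+\mathbb P_{32R}$, and $\sum_iY(x^{(i)})^2\le e^{2b}$. Then*
$$
\sum_{i\le N}g(x^{(i)})^2\le L^{-4d}\|g\|^2 \tag{6}
$$
*on a subspace of $\mathcal H$ of codimension at most $CbL^{d-1}$.*

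*Proof.* Use the coordinate $z=(x-x_0)/(32R)$, in which $\mathbb X\subset\mathbb P_{1/16}$. Let $\mathcal P$ be the real polynomials of total degree less than $\lceil8L\rceil$. Equip $\mathcal P$ with the Euclidean norm of the coefficients, which is the $L^2$ norm on the unit torus. Let $\Pi$ denote Taylor truncation to $\mathcal P$.

The map $TA=\Pi(YA)$ on $\mathcal P$ is triangular with unit diagonal, and its norm is at most $e^b$. If $j$ of its singular values are below $1/N$, then
$$1=\det T\le e^{-jL}e^{b\dim\mathcal P}.$$
Hence $j\le CbL^{d-1}$.

For $g\in\mathcal H$, put $A=T^{-1}\Pi G$. We impose two sets of linear conditions on $g$:

- $\Pi G$ is orthogonal to the $j$ corresponding left singular vectors;
- $A$ vanishes at $0$ to order $j'=\lceil(2d+4)b\rceil$.

Their number is at most $j+Cb^d\le CbL^{d-1}$.

Let $g$ satisfy these conditions, with $\|g\|=1$. Then $|G|\le C$ on $\mathbb P_1$, and $A$ has norm at most $CN$, so $|G-YA|\le N^3$ on $\mathbb P_1$. This difference vanishes to order $\lceil8L\rceil$ at $0$. The Schwarz lemma gives
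$$
|G-YA|\le N^{-2}\quad\text{and}\quad|YA|\le C\qquad\text{on }\mathbb P_{1/2}.
$$

To bound $A$, restrict to a disc $\{\zeta z:|\zeta|\le1\}$ with $z\in\mathbb P_{1/2}$. On its boundary, $b-\log|Y|$ is nonnegative, and by Jensen's inequality its mean is at most $b$. The Poisson kernel at $\zeta=1/2$ is at most $3$. Subharmonicity of $\log|A|$ therefore yields
$$\log|A(z/2)|\le\log C-b+3b.$$
Thus $|A|\le Ce^{2b}$ on $\mathbb P_{1/4}$. A second use of the Schwarz lemma gives $|A|\le Ce^{2b}4^{-j'}$ on $\mathbb P_{1/16}$. Since $|g|\le|G|$ on $\mathbb X$,
$$
\sum_ig(x^{(i)})^2\le Ce^{6b}16^{-j'}+2N^{-3}\le L^{-4d}.\qquad∎
$$

### B.2 Error Bound

Let $M=\lceil12L/\log L\rceil$ and $P=\binom{M+d}{d}$. Then $P\asymp(L/\log L)^d$, so $P\le L^d$ and $P/L\to\infty$. Let $\theta,\psi(x)\in\mathbb R^P$ collect the terms with $|\alpha|\le M$, and put $f_M=\theta^T\psi$. We have
$$
\mathrm E\sup_{\mathbb P_{33R}}|F-F_M|\le\sum_{j>M}\frac{(33Rd)^j}{\sqrt{j!}}=N^{-6+o(1)}.
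$$
By Markov's inequality and a $\chi^2$ tail bound, with probability at least $1-2N^{-3}$,
$$
|\theta|^2\le3P\qquad\text{and}\qquad\sup_{\mathbb P_{33R}}|F-F_M|\le N^{-2}. \tag{7}
$$
On this event, $\mathcal J(\bar\mu_N)\le\mathcal J(f_M)\le CP$ for all inputs. By (4), $|f-\bar\mu_N|\le C\sqrt P\,\sigma_N$, which with Lemma 8 proves (2).

We use two published results.

- **Column selection** (Deshpande et al., 2006). Every matrix has at most $J$ columns such that projection onto their span leaves a squared Frobenius error of at most $(J+1)\sum_{i>J}s_i^2$. Here $s_i$ are the singular values in decreasing order.
- **Sign vectors** (Warren, 1968; Pollack and Roy, 1993). Any $r$ real polynomials of degree at most $\kappa$ in $l\le r$ variables realize at most $(C\kappa r/l)^l$ vectors of signs in $\{-,0,+\}^r$.

**Lemma 11.** *There is an event of probability at least $1-3N^{-3}$, depending only on $f$, on which (7) and the following statement hold. For all inputs and all $J\ge1$ such that (6) holds on a subspace of codimension at most $J$,*
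$$
|f-\bar\mu_N|\le C\sqrt{J\log L+L}\;\sigma_N\qquad\text{on }\mathbb X.
$$

*Proof.* The case $J\ge P$ was just treated. For $J<P$, let $\mathbb V_J$ be the set of linear combinations of $J+1$ vectors $\psi(x)$. After absorbing the Gaussian factors into the coefficients, $v\in\mathbb V_J$ is a polynomial of degree $M+1$ in $(d+1)(J+1)$ real parameters.

The signs of $v_\alpha$ and of $P^2v_\alpha^2-i^2|v|^2$, $1\le i\le P$, determine each coordinate of $v/|v|$ to within $1/P$. Hence the unit vectors of $\mathbb V_J$ have a deterministic $P^{-1/2}$-net of size $\exp(CJ\log L)$. Take a Gaussian union bound over these nets and over $J$, and use $|\theta|^2\le3P$. With the stated probability,
$$
|\theta^Tv|\le C\sqrt{J\log L+L}\,|v|\qquad(v\in\mathbb V_J,\ J<P). \tag{8}
$$

Let $\Psi$ be the $P\times N$ matrix with columns $\psi(x^{(i)})$. By (6), all but $J$ of its squared singular values are at most $L^{-4d}$. Column selection gives a projection $S$ onto the span of at most $J$ columns with
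$$\|(I-S)\Psi\|_{\rm F}^2\le P^2L^{-4d}\le1/P.$$
Put $v=\psi(x)-\Psi w(x)$ and $\tilde v=\psi(x)-S\Psi w(x)\in\mathbb V_J$. By (3), $|v|\le\sigma_N(x)$ and $|v-\tilde v|\le CP^{-1/2}\sigma_N(x)$. By (7), the error $f(x)-\bar\mu_N(x)$ differs from $\theta^Tv$ by at most
$$N^{-2}\big(1+\sqrt N|w(x)|\big)\le\sigma_N(x).$$
Apply (8) to $\tilde v$ and the Cauchy–Schwarz inequality to $\theta^T(v-\tilde v)$. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 8 and 11. Since $d\ge2$, the noise term $C\sqrt L\,\bar\sigma_N$ is within the claimed bound.

Let $x_0$ maximize $|f-\bar\mu_N|$ on $\mathbb X$. We may assume that the maximum is at least $\bar\sigma_N$. Let $Y$ be the entire extension of $e^{|x|^2/2}(f-\bar\mu_N)$, divided by its value at $x_0$. From (7) and $\mathcal J(\bar\mu_N)\le CP$, we obtain
$$
\sup_{\mathbb P_{33R}}|Y|^2+\sum_iY(x^{(i)})^2\le CP/\bar\sigma_N^2 .
$$
Lemma 10 therefore applies with $b=\log(L^d/\bar\sigma_N)$. This value lies in $[\log L,L]$ because $cN^{-1/2}\le\bar\sigma_N\le1$. Lemma 11 with $J=\lceil CbL^{d-1}\rceil$ finishes the proof. ∎

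## Appendix C. Proofs for the Lower Bounds

### C.1 An Inequality for the Zeros of a Gaussian Process

The next proof uses a nonlinear change of variables for a Gaussian measure, in the spirit of Ramer (1974). Its Jacobian is a ratio of the products of slopes that appear in the Kac–Rice formula.

**Lemma 12.** *Let $h$ be a centered GP with $C^1$ samples and RKHS $\mathcal G$. Let $q\in\mathcal G$ and $\Phi=h+q$. Let $I_1,\dots,I_D$ be parallel compact segments, and let a prime denote differentiation along them. Assume that evaluations at $D$ points, one from each segment, are always linearly independent on $\mathcal G$.*

*Let $\ell$ be a bounded linear functional on $\mathcal G$, extended to $h$ by its orthonormal expansion. Let $\omega$ be continuous and nowhere zero on the segments, and let $b,\epsilon>0$. Suppose that*
$$
|g'/\omega-\ell(g)|\le\tfrac\epsilon2\|g\|\quad\text{on all segments, for all }g\in\mathcal G. \tag{9}
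$$
*Let $E$ be the event that $\ell(\Phi)<b$, that $0<\Phi'/\omega<b$ on all segments, and that $\Phi$ has a zero $\zeta_i$ in the interior of each $I_i$. Then the probability that $E$ occurs and some $g\in\mathcal G$ vanishing at all $\zeta_i$ has $|\ell(g)|>\epsilon\|g\|$ is at most*
$$
2^{-D}\exp\big(4b^2/\epsilon^2+2b\|q\|/\epsilon\big). \tag{10}
$$

*Proof.* First let $\mathcal G$ be finite-dimensional. In this case we make independence of the evaluations at $\zeta=(\zeta_i)$ part of the event instead of assuming it.

Let $v_\zeta$ be the function of least norm that vanishes at $\zeta$ and has $\ell(v_\zeta)=1$. The event is an open set $\Omega\subset\mathcal G$ on which $\|v_\zeta\|<1/\epsilon$. The maps $\Phi\mapsto\zeta$ and $\zeta\mapsto v_\zeta$ are $C^1$. Define
$$T\Phi=\Phi+2b\,v_{\zeta(\Phi)}.$$
By (9), $v_\zeta'/\omega\ge1/2$. Hence $T\Phi$ is strictly monotone on each segment and vanishes at $\zeta$. It therefore determines $\zeta$, and then $\Phi$. So $T$ is injective on $\Omega$.

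Regard each $\zeta_i$ as a coordinate on its segment. Differentiating the identities $\Phi(\zeta_i)=0$ and $v_\zeta(\zeta_i)=0$ gives
$$
\mathrm d\zeta_i[g]=-\frac{g(\zeta_i)}{\Phi'(\zeta_i)},\qquad \frac{\partial v_\zeta}{\partial\zeta_j}(\zeta_i)=-\delta_{ij}\,v_\zeta'(\zeta_i).
$$
By Sylvester's determinant identity,
$$
\det \mathrm dT=\prod_{i=1}^D\Big(1+2b\,\frac{v_\zeta'(\zeta_i)}{\Phi'(\zeta_i)}\Big)\ge2^D.
$$

The function $\Phi-\ell(\Phi)v_\zeta$ vanishes at $\zeta$ and is annihilated by $\ell$, so it is orthogonal to $v_\zeta$. Thus $\langle\Phi,v_\zeta\rangle\le b\|v_\zeta\|^2$, and
$$
\tfrac12\|T\Phi-q\|^2-\tfrac12\|\Phi-q\|^2\le4b^2/\epsilon^2+2b\|q\|/\epsilon .
$$
If $\varphi$ is the Gaussian density of $\Phi$, then $\int_\Omega\varphi(T\Phi)\det\mathrm dT\,\mathrm d\Phi\le1$. The last two displays now give (10).

In general, project $h$ and $q$ onto the span $\mathcal G_J$ of the first $J$ elements of an orthonormal basis. Almost surely, $\Phi_J\to\Phi$ in $C^1$ on the segments by the Itô–Nisio theorem, and $\ell(\Phi_J)\to\ell(\Phi)$.

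Suppose that the event occurs, with witness $g$. Then $E$ holds for $\Phi_J$ for large $J$, and its zeros $\zeta^J$ tend to $\zeta$. The evaluations at $\zeta$ are independent on some $\mathcal G_{J_0}$. Hence the projection of $g$ onto $\mathcal G_J$ can be made to vanish at $\zeta^J$ by a correction in $\mathcal G_{J_0}$ that tends to zero. So the finite-dimensional event occurs for all large $J$, and Fatou's lemma concludes the proof. ∎

### C.2 Construction for the Squared Exponential Kernel

Write $x=(s,t)$ with $s\in\mathbb R$ and $t\in\mathbb R^{d-1}$. Set
$$
m=\lfloor c_0L/\log L\rfloor,\qquad n_0\le n\le c_2m,\qquad D=nm^{d-1},\qquad\lambda=\sqrt{c_1D},\qquad\epsilon=\tfrac1{48}.
$$
The constants $c_0$, $c_1$ and $c_2\le1/14$ will be taken small, in this order, and $n_0$ large. Define
$$
z_j=-j/n^2\quad(1\le j\le n),\qquad Q(s)=\frac1{\sqrt{n!}}\prod_{j=1}^n(s-z_j),
$$
$$
\mathbb S_0=\{z_1,\dots,z_n\}\times\{-i/m^2:1\le i\le14n\}^{d-1}.
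$$
Let $\mathcal H_0\subset\mathcal H$ consist of the functions vanishing on $\mathbb S_0$. It contains $q=e^{-|x|^2/2}Q(s)$. Since $\sum_j|z_j|\le1$, expanding the product gives $\|q\|^2\le\sum_i(i!)^{-2}\le4$.

Let $\ell(g)$ be the coefficient of $\psi_{(n,0,\dots,0)}$ in $g$. Division by $Q$ in the variable $s$ writes any entire function as
$$G=Q\cdot\mathcal AG+\mathcal BG,$$
where $\mathcal BG$ has degree less than $n$ in $s$.

**Lemma 13.** *For $g\in\mathcal H_0$ and $(s,t)\in\mathbb P_{R+2}$,*
$$
|\mathcal AG-\ell(g)|\le C\big(|t|+n^{-1/2}\big)\|g\|,\qquad|\mathcal BG|\le n^{-4n}\|g\|.
$$

*Proof.* Let $\|g\|=1$ and write $G=\sum_jG_j(t)s^j/\sqrt{j!}$. By the Cauchy–Schwarz inequality, $|G_j(t)|\le C$ and $|G_n(t)-\ell(g)|\le C|t|$.

The quotient of $s^{n+i}$ by $\prod_j(s-z_j)$ is the complete homogeneous symmetric polynomial of degree $i$ in $z_1,\dots,z_n,s$. Its modulus is at most $(R+3)^i$. Therefore
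$$
|\mathcal AG-G_n(t)|\le C\sum_{i\ge1}\big((R+3)/\sqrt n\big)^i\le Cn^{-1/2}.
$$

For the remainder, let $\pi(u)=\prod_{i\le14n}(u+i/m^2)$. The tensor interpolant of $G(z_j,\cdot)$ at the roots of $\pi$ is zero. Hermite's integral formula thus gives
$$
G(z_j,t)=\frac1{(2\pi\mathrm i)^{d-1}}\oint G(z_j,u)\Big[1-\prod_{l=1}^{d-1}\Big(1-\frac{\pi(t_l)}{\pi(u_l)}\Big)\Big]\prod_{l=1}^{d-1}\frac{\mathrm du_l}{u_l-t_l},
$$
where we integrate over the circles $|u_l|=\sqrt n$. On these circles, $|G|\le e^{dn/2}$ and
$$|\pi(t_l)/\pi(u_l)|\le\Big(\frac{R+3}{\sqrt n-1}\Big)^{14n}.$$
Hence $|G(z_j,t)|\le C^nn^{-7n}$. The Lagrange basis polynomials for the nodes $z_j$ are bounded by $C^nn^{2n}$. So $|\mathcal BG|\le C^nn^{-5n}\le n^{-4n}$. ∎

For a sufficiently small constant $\tau_0>0$, let
$$\mathbb U=\{(s,t):R/4\le s\le R,\ |t|\le\tau_0\}\subset\mathbb X.$$

**Proposition 14.** *There are a constant $c_3>0$, a set $\mathbb S\subset\mathbb X$ of at most $2D$ points, and an event of probability at least $1-e^{-cD}$ with the following property. The set and the event depend only on $f$. On the event, consider any $N$ inputs that contain each point of $\mathbb S$ at least $\sqrt N$ times and have at most $c_3\varsigma_n^{-2}$ entries outside $\mathbb S$. Then $\bar\sigma_N\le C\varsigma_n$, and on $\mathbb U$,*
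$$
e^{|x|^2/2}\sigma_N(x)\le\frac{Q(s)}{16},\qquad e^{|x|^2/2}\big(f-\bar\mu_N\big)(x)\ge\frac{\lambda Q(s)}2. \tag{11}
$$

*Proof.* **Step 1: the segments.** Take the $D$ segments
$$
\{|s-z_j|\le n^{-4}\}\times\{t\},\qquad 1\le j\le n,\quad t\in\{i/m^2:1\le i\le m\}^{d-1}.
$$
They lie in $\mathbb X$ and are disjoint from each other and from $\mathbb S_0$. Since $k$ is strictly positive definite, evaluations at one point from each segment are independent on $\mathcal H_0$.

On a segment about $z_j$, the term $1/(s-z_j)$ dominates the sum $Q'/Q=\sum_i1/(s-z_i)$, because the other terms total at most $2n^3$ in modulus. It follows that $|Q|\le2n^{-4}|Q'|$ and $|Q'|\ge n^{-3n}$ there. At the two endpoints, $Q$ has opposite signs and $|Q|\ge n^{-3n}$.

Put $[G]=\sup_{\mathbb P_{R+1}}(|\mathcal AG|+n^{4n}|\mathcal BG|)$. Cauchy's estimate gives
$$
|\partial_sG/Q'-\mathcal AG|\le[G]/n\qquad\text{on the segments}. \tag{12}
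$$
By Lemma 13 and (12), condition (9) holds for $\mathcal G=\{G:g\in\mathcal H_0\}$ and $\omega=Q'$ when $n_0$ is large.

**Step 2: the good event.** Write $f=f_0+\tilde f$, where $f_0$ is the least-norm interpolant of $f$ on $\mathbb S_0$. Then $\tilde f$ is a centered GP with RKHS $\mathcal H_0$. The variable $\|f_0\|^2$ is $\chi^2$-distributed with $n(14n)^{d-1}$ degrees of freedom, which is at most $\lambda^2/4$ for small $c_2$.

By Lemma 13, the holomorphic Gaussian functions $\mathcal A\tilde F$ and $n^{4n}\mathcal B\tilde F$ have variance at most $C$ on $\mathbb P_{R+2}$. By Cauchy's formula, their suprema on $\mathbb P_{R+1}$ are at most $C$ times their mean moduli on the torus of radius $R+2$. Jensen's inequality then gives $\mathrm E\exp(c[\tilde F]^2)\le2$. Also, $\ell(\tilde f)$ is Gaussian with variance at most one. So, with probability at least $1-Ce^{-c\lambda^2}$,
$$
\|f_0\|\le\lambda,\qquad[\tilde F]\le\lambda/4,\qquad|\ell(\tilde f)|<\lambda. \tag{13}
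$$

Let $p=f_0-\lambda q$ and
$$\Phi=e^{|x|^2/2}(f-p)=\tilde F+\lambda Q.$$
Under (13), we have $\|p\|\le3\lambda$. Moreover, $\Phi/Q\ge3\lambda/4$ at all points of $\mathbb X$ where $|Q|\ge n^{-4n}$, so $\Phi$ changes sign on each segment. Together with (12), this shows that the event $E$ of Lemma 12 holds with $b=2\lambda$.

Let $\mathbb S$ consist of $\mathbb S_0$ and the $D$ zeros of $\Phi$ on the segments. If (13) fails, use the midpoints instead. For small $c_1$, the bound (10) is at most $2^{-D}e^{C\lambda^2}\le e^{-D/2}$. Thus, with probability at least $1-e^{-cD}$, the estimates (13) hold, $f=p$ on $\mathbb S$, and
$$
|\ell(g)|\le\epsilon\|g\|\qquad\text{for all }g\in\mathcal H\text{ vanishing on }\mathbb S. \tag{14}
$$

**Step 3: the variance.** Let $\|g\|_N\le1$. Then $|g|\le\sigma_\xi N^{-1/4}$ on $\mathbb S$. By Lemma 9, we can write $g=g_0+g_1$, where $g_0$ vanishes on $\mathbb S$ and
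$$\|g_1\|\le\sigma_\xi m^{Cm}N^{-1/4}\le n^{-4n}$$
for small $c_0$. In particular $\|g_0\|\le2$. Lemma 13, (14) and (3) give
$$
e^{|x|^2/2}\sigma_N(x)\le\big(2\epsilon+C|t|+Cn^{-1/2}\big)|Q(s)|+Cn^{-4n}\qquad\text{on }\mathbb X.
$$
On $\mathbb X$ we have $|Q|\le e^{1/R}\varsigma_n$, and on $\mathbb U$ we have $Q\ge4^{-n}\varsigma_n\ge n^{-n}$. Both claims on $\sigma_N$ follow.

**Step 4: the error.** By (13), $|f-p|\le C\lambda\varsigma_n$ on $\mathbb X$. Hence $\mathcal J(p)\le9\lambda^2+Cc_3\lambda^2\le16\lambda^2$ for small $c_3$. By (4), on $\mathbb U$,
$$
e^{|x|^2/2}(f-\bar\mu_N)\ge\Phi-4\lambda\,Q/16\ge\lambda Q/2.\qquad∎
$$

*Proof of Theorem 2.* Let the inputs cycle through $\mathbb S$, and apply (11) at $x=(R,0,\dots,0)$, where $Q\ge\varsigma_n$. By Lemma 8, $|\mu_N-\bar\mu_N|(x)\le4\lambda\sigma_N(x)$ except with probability $2e^{-8\lambda^2}$. Hence $\Delta_N\ge e^{-R^2/2}\lambda\varsigma_n/4$. ∎

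### C.3 A Single Hypersurface

The next lemma holds for both kernels. Fix $p\in\mathcal H$, a center $o\in\mathbb R^d$, a signed coordinate vector $\eta$, and numbers $b>0$, $m\ge2$, $r\ge m^{-d}$ and $C_0r\le\epsilon\le1$. Here $C_0$ is a large constant. Consider the $D=m^{d-1}$ segments
$$
\{o+t+s\eta:|s|\le r\},\qquad t\in(r/m^2)\{1,\dots,m\}^{d-1}\subset\eta^\perp .
$$
Let $E$ be the event that $0<\partial_\eta(f-p)<b$ at $o$ and on the segments, and that $f-p$ has an interior zero $\zeta_i$ on each segment.

**Lemma 15.** *Outside an event of probability at most $2^{-D}\exp(4b^2/\epsilon^2+2b\|p\|/\epsilon)$, the event $E$ implies, for all $N$ and all inputs,*
$$
\sigma_N(\zeta_1+\epsilon\eta)\le C\big(\epsilon^2+\Lambda_m\max_i\sigma_N(\zeta_i)\big).
$$

*Proof.* Apply Lemma 12 with $h=f$, $q=-p$, $\omega=1$ and $\ell(g)=\partial_\eta g(o)$. Condition (9) follows from the bound on second derivatives and $\epsilon\ge C_0r$. Outside the exceptional event, every $g_0$ vanishing at the $\zeta_i$ has $|\partial_\eta g_0(o)|\le\epsilon\|g_0\|$. Integrating the derivative from $\zeta_1$ gives
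$$|g_0(\zeta_1+\epsilon\eta)|\le C\epsilon^2\|g_0\|.$$
Translations and signed permutations of coordinates are isometries of $\mathcal H$, so Lemma 9 applies to the $\zeta_i$. Every $g$ with $\|g\|_N\le1$ is therefore within $\Lambda_m\max_i\sigma_N(\zeta_i)$ in norm of such a $g_0$. Now use (3). ∎

## Appendix D. Proofs for Asymptotic Behavior and Control

### D.1 Asymptotic Convergence and Divergence

We turn finite constructions into a single sequence as follows. Let $H(N)=o(N)$ be a positive power of $N$ or of $L$. Reserve a set of times that has $(1+o(1))H(N)$ elements up to $N$, and fill these times with a deterministic sequence.

Choose rapidly increasing $N_j$ with $N_{j-1}\le H(N_j)$. At the unreserved times in $(N_{j-1},N_j]$, cycle through the set constructed for $N=N_j$, which will have at most $N^{1/4}$ points. For large $j$ and $N=N_j$, each of its points then occurs at least $\sqrt N$ times, and at most $3H(N)$ inputs lie elsewhere. The whole sequence is a function of $f$, so Assumption 2.2 holds.

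*Proof of Theorem 4.* Part 1 follows from Theorem 1, the Borel–Cantelli lemma and the monotonicity of $u\mapsto u^2\log(L/u)$ on $(0,1]$.

For part 2, choose $a<a_1<a_2<(d-1)/2$ and $H(N)=L^{2a_1}$. Fill the reserved times alternately from a dense sequence and from the deterministic sequence that always selects a point of maximal variance. After $i$ points of the latter, the maximal variance is $O((\log i)^{d+1}/i)$. Indeed, it is at most the average of the selected variances, whose sum is $O((\log i)^{d+1})$ by Srinivas et al. (2012, Theorem 5 and Lemmas 5.3–5.4). Additional inputs only reduce the variance, so
$$\bar\sigma_N\le L^{-a_1+o(1)}=O(L^{-a}).$$

For $N=N_j$, use Proposition 14 with the least $n\ge n_0$ such that $\varsigma_n\le L^{-a_2}$. Then $n=O(\log L/\log\log L)$, and so $4^{-n}\varsigma_n=L^{-a_2+o(1)}$. Also $3H(N)\le c_3\varsigma_n^{-2}$. The failure probabilities are summable in $j$. By (11), almost surely along the sequence $N_j$,
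$$
\min_{\mathbb U}(f-\bar\mu_N)\ge L^{(d-1)/2-a_2+o(1)}\to\infty. \tag{15}
$$
The noise at $(R,0,\dots,0)$ is handled as in the proof of Theorem 2, again with summable failure probabilities. ∎

*Proof of Theorem 5.* Let $\chi$ be smooth and compactly supported, with $\chi(x)=x_1$ on $\mathbb X$. Put $m=\lfloor N^{c_4}\rfloor$, $D=m^{d-1}$ and $\kappa=D^{1/4}$. Apply Lemma 15 with $o=0$, the first coordinate vector $\eta$, and
$$
p=-\kappa\chi,\qquad b=2\kappa,\qquad r=\kappa^{-3/4},\qquad\epsilon=\kappa^{-1/2}.
$$
Choose $c_4$ so small that $D\le N^{1/4}$ and $\Lambda_mN^{-1/4}\le\epsilon^2$. The event $E$ holds as soon as $|f|$ and $|\nabla f|$ are below $\kappa^{1/4}$ on $\mathbb X$. The exceptional probability is at most $2^{-\kappa^4}e^{C\kappa^3}$, which is summable in $m$.

Form a sequence from the sets $\{\zeta_i\}$, with $H(N)=N^{c_5}$ and $c_5<c_4(d-1)/8$. Fill the reserved times with successive dyadic grids of $\mathbb X$. The ball condition then holds with $c=c_5/(2d)$, and (5) gives the bound on $\bar\sigma_N$.

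Almost surely, the following holds at $N=N_j$ for large $j$. At most $\kappa^{1/2}$ inputs differ from all $\zeta_i$, so $\mathcal J(p)\le C\kappa^{5/2}$. At $x=\zeta_1+\epsilon\eta$, we have $(f-p)(x)\ge\kappa^{1/2}/2$, while Lemma 15 gives $\sigma_N(x)\le C/\kappa$. By (4) and Lemma 8,
$$
(f-\mu_N)(x)\ge\kappa^{1/2}/2-C\kappa^{1/4}-C\sqrt L/\kappa\to\infty.\qquad∎
$$

### D.2 Turning Points and Tracking

*Proof of Theorem 6.* Apply Lemma 15 with $r=D^{-1/2}$ and $\epsilon=8br$. Do so for every integer $b\ge C_0$, every $\eta$, all large $m$, and all centers $o\in\mathbb X\cap(r/m)\mathbb Z^d$. Each exceptional probability is at most $e^{-D/2}$, and the number of centers is polynomial in $m$. Almost surely, therefore, for each $b$ only finitely many exceptions occur.

Fix such an outcome on which the hypothesis holds. Primed constants may depend on it. Choose $\eta$ and $b$ with $0<\partial_\eta(f-p)(x_*)<b$, and let $o$ be a center nearest to $x_*$. At the endpoints of the segments, $f-p$ equals $\pm r\,\partial_\eta(f-p)(x_*)+o(r)$. Hence $E$ holds for large $m$.

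By (5), $\sigma_N(\zeta_i)\le CN^{-c_*/2}$. Let $m$ be maximal with $\Lambda_mN^{-c_*/2}\le1/D$. Then $m\ge c'L/\log L$ for the SE kernel, and $m\ge N^{c'}$ for Matérn kernels.

At $x=\zeta_1+\epsilon\eta$, we have $\sigma_N(x)\le C'/D$ and $(f-p)(x)\ge c'/\sqrt D$. Since $\mathcal J(p)=\|p\|^2$, (4) and Lemma 8 give, almost surely for large $N$,
$$
\sqrt{B_N}\ge c'\sqrt D-\|p\|-C\sqrt L.
$$
In both cases $D/L\to\infty$, which proves the lower bounds.

For the SE upper bound, let $Y$ be $e^{|x|^2/2}(f-p)$, normalized at a point of $\mathbb X$ where it is nonzero. It vanishes at all inputs and does not depend on $N$, so Lemma 10 applies with $b=\log L$ for large $N$. Lemmas 8 and 11 then give $B_N\le CL^{d-1}(\log L)^2$, almost surely for large $N$. ∎

*Proof of Corollary 7.* For part 1 we use the Lyapunov argument of Lederer et al. (2021). A suitable quadratic Lyapunov function $V$ of the nominal system satisfies
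$$\dot V\le-|x-x_{\rm ref}|^2+C_K\Delta_N|x-x_{\rm ref}|\qquad\text{on }\mathbb X.$$
Fix a sublevel set of $V$ in the interior of $\mathbb X$. By Theorem 4, it is invariant for large $N$, and solutions in it have ultimate bound $O(\Delta_N)$.

For part 2, take the sequence of Theorem 4. Since $a>1/2$, Lemma 8 shows that $\mu_N-\bar\mu_N\to0$ uniformly, almost surely. By (15), the closed loop therefore has $\dot x_d>2R$ throughout $\mathbb U$ for $N=N_j$ and large $j$. No solution can remain in $\mathbb U$ for a unit of time, and $\mathbb U$ contains the ball of radius $\min(R/4,\tau_0)$ about $x_{\rm ref}$. ∎

## References

- S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.
- A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.
- P. J. Diggle, R. Menezes and T. Su. Geostatistical inference under preferential sampling. *J. Royal Statistical Society C* 59, 2010.
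- U. Forssell and L. Ljung. Closed-loop identification revisited. *Automatica* 35, 1999.
- H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
- M. Kanagawa, P. Hennig, D. Sejdinovic and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.
- T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- A. Lederer, J. Umlauft and S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*, 2019.
- A. Lederer, J. Umlauft and S. Hirche. Uniform error and posterior variance bounds for Gaussian process regression with application to safe control. arXiv:2101.05328, 2021.
- A. Lederer, J. Umlauft and S. Hirche. Episodic Gaussian process-based learning control with vanishing tracking errors. arXiv:2307.04415, 2023.
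- R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.
- R. Ramer. On nonlinear transformations of Gaussian measures. *J. Functional Analysis* 15, 1974.
- N. Srinivas, A. Krause, S. M. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Information Theory* 58, 2012.
- S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.
- E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. *mODa 9*, 2010.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
- Y. Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
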